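# Sharp Relations between Asymptotic KKT Regularity and Abadie's Constraint Qualification in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgens, Kanzow, Mehlitz, and Wachsmuth introduced three types of asymptotic KKT (AKKT) regularity in Banach spaces. In separable reflexive spaces, under a weak closedness assumption, they showed that strong-weak AKKT regularity implies Abadie's constraint qualification and that strong AKKT regularity implies Guignard's. They asked whether strong AKKT regularity implies Abadie's condition as well. We prove that, in every reflexive space, it makes the weak tangent cone norm dense in the linearization cone. This is sharp: in every infinite-dimensional reflexive space there is a strongly AKKT regular system whose tangent cone is trivial and whose weak tangent cone is meagre in the linearization cone. The question therefore has a positive answer exactly in finite dimensions. We also extend the strong-weak result to all weakly compactly generated spaces, under a stability assumption which, in reflexive spaces, is strictly weaker than the original one. Under the original assumption, AKKT regularity is a constraint qualification if and only if the space is reflexive.

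## 1. Introduction

This paper is concerned with the problem

$$
\operatorname*{minimize}_{x\in C}\ f(x)\quad\text{subject to}\quad G(x)\in K. \tag{P}
$$

Here $X$ and $Y$ are real Banach spaces, $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are of class $C^1$, and the sets $C\subset X$ and $K\subset Y$ are nonempty, closed, and convex. We write $\mathcal F:=C\cap G^{-1}(K)$ for the feasible set and $\varphi(x):=d_K(G(x))$ for the constraint violation.

Sequential constraint qualifications ensure that limits of approximate Karush–Kuhn–Tucker (KKT) points are KKT points. For finite-dimensional nonlinear programs, the weakest such condition is the cone continuity property of Andreani, Martínez, Ramos, and Silva [2], which implies Abadie's constraint qualification (ACQ). Börgens, Kanzow, Mehlitz, and Wachsmuth [3] carried the concept over to (P), where it splits into w-, sw-, and s-AKKT regularity. The last of these is the least demanding. It is the weakest condition under which all strong AKKT points are KKT points [3, Thm. 4.6].

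Suppose that $X$ is reflexive and separable and that

$$
\{x^k\}\subset C,\quad x^k\rightharpoonup x,\quad \varphi(x^k)\to0\qquad\Longrightarrow\qquad G(x)\in K. \tag{W}
$$

Then sw-AKKT regularity implies ACQ [3, Thm. 5.9], and s-AKKT regularity implies Guignard's constraint qualification (GCQ) [3, Thm. 5.12]. Whether s-AKKT regularity implies ACQ is posed as an open problem at the end of [3, Sec. 5].

Asymptotic regularity has since been developed for nonsmooth finite-dimensional problems by Mehlitz [12], for non-Lipschitz problems in Banach spaces by Kruger and Mehlitz [10], and for continuous-time programs by Moreira, do Monte, and de Oliveira [14]. Mao and Ye [11] obtain multiplier rules in Asplund spaces from directional metric subregularity. To our knowledge, none of these works settles the open problem or strengthens the two tangential results of [3].

Our aim is to determine what AKKT regularity says about the tangent cones of $\mathcal F$. GCQ provides that the linearization cone $\mathcal L_{\mathcal F}(\bar x)$ is the closed *convex hull* of the weak tangent cone $\mathcal T^w_{\mathcal F}(\bar x)$. Our main result, Theorem 4.1, removes the convex hull: s-AKKT regularity implies

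$$
\operatorname{cl}\mathcal T^w_{\mathcal F}(\bar x)=\mathcal L_{\mathcal F}(\bar x), \tag{1.1}
$$

with the closure taken in norm. This holds in all reflexive spaces, and (W) is replaced by a weaker stability property which also follows from any local error bound. Theorem 5.1 shows that, in every infinite-dimensional reflexive space, one can neither delete the closure in (1.1) nor replace the weak tangent cone by the tangent cone. This answers the question from [3] in the negative. Moreover, Theorem 4.3 extends [3, Thm. 5.9] to stable systems in weakly compactly generated spaces, so that *either* separability *or* reflexivity suffices.

We proceed as follows. Section 2 collects definitions and tools. Section 3 introduces stability and proves a mean value estimate for arbitrary equivalent norms. The positive results are derived from this estimate in Section 4. Section 5 shows that they are sharp and characterizes reflexive and finite-dimensional spaces through AKKT regularity. Section 6 gives a multiplier rule which follows from (1.1) but not from GCQ, and Section 7 contains final remarks.

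## 2. Preliminaries

The symbols $\to$, $\rightharpoonup$, and $\rightharpoonup^*$ stand for norm, weak, and weak\* convergence. We write $B_r(x)$ for closed balls, $d_S$ for the distance to a set $S$, $\operatorname{cl}S$ for its norm closure, and $s_+:=\max(s,0)$. The polar cone $S^\circ$ is taken in $X^*$ if $S\subset X$ and in $X$ if $S\subset X^*$. The subdifferential $\partial$ and the normal cone $\mathcal N$ are those of convex analysis.

Let $S\subset X$ be closed and $\bar x\in S$. The *tangent cone* $\mathcal T_S(\bar x)$ consists of all norm limits of quotients $(x^k-\bar x)/t^k$ with $x^k\in S$ and $t^k\searrow0$. The *weak tangent cone* $\mathcal T^w_S(\bar x)$ consists of all weak limits of such quotients. A vector $d$ lies in the *Clarke tangent cone* $\mathcal T^{\rm C}_S(\bar x)$ if $d_S(z+td)/t\to0$ as $t\searrow 0$ and $z\to\bar x$ within $S$. The *Fréchet normal cone* $\widehat{\mathcal N}_S(\bar x)$ consists of all $v\in X^*$ with $\langle v,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in S$.

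For $\bar x\in\mathcal F$, the *linearization cone* is

$$
\mathcal L_{\mathcal F}(\bar x):=\{d\in\mathcal T_C(\bar x)\mid G'(\bar x)d\in\mathcal T_K(G(\bar x))\}.
$$

It is closed and convex, and

$$
\mathcal T^{\rm C}_{\mathcal F}(\bar x)\subset\mathcal T_{\mathcal F}(\bar x)\subset\mathcal T^w_{\mathcal F}(\bar x)\subset\mathcal L_{\mathcal F}(\bar x), \tag{2.1}
$$

see [3, Sec. 2]. For $x\in C$ and $r\ge0$, put

$$
\mathcal M(x,r):=\{G'(x)^*\lambda+\mu\mid \lambda\in Y^*,\ \mu\in\mathcal N_C(x),\ \langle\lambda,y-G(x)\rangle\le r\ \ \forall y\in K\},
$$

and let $\mathcal M(x,r):=\varnothing$ for $x\notin C$. A point $\bar x\in\mathcal F$ is a *KKT point* if $-f'(\bar x)\in\mathcal M(\bar x,0)$. By the bipolar theorem, $\mathcal L_{\mathcal F}(\bar x)=\mathcal M(\bar x,0)^\circ$, and $\mathcal L_{\mathcal F}(\bar x)^\circ$ is the weak\* closure of $\mathcal M(\bar x,0)$.

**Definition 2.1** ([3, Def. 4.4]). Let $\bar x\in\mathcal F$, and consider sequences $r^k\searrow0$ and $v^k\in\mathcal M(x^k,r^k)$. The point $\bar x$ is

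- (a) *s-AKKT regular* if $x^k\to\bar x$ and $v^k\to v$ always imply $v\in\mathcal M(\bar x,0)$;
- (b) *sw-AKKT regular* if $x^k\to\bar x$ and $v^k\rightharpoonup^* v$ always imply $v\in\mathcal M(\bar x,0)$;
- (c) *w-AKKT regular* if $x^k\rightharpoonup\bar x$ and $v^k\rightharpoonup^* v$ always imply $v\in\mathcal M(\bar x,0)$.

Clearly, (c) implies (b), and (b) implies (a). The choice $x^k=\bar x$ shows that $\mathcal M(\bar x,0)$ is norm closed under (a) and weak\* sequentially closed under (b).

Our positive results use only the sets $\mathcal M(x,0)$. Let $\mathcal M_s(\bar x)$ be the set of norm limits, and $\mathcal M_{sw}(\bar x)$ the set of weak\* limits, of sequences $v^k\in\mathcal M(x^k,0)$ with $x^k\to\bar x$. Then (a) gives $\mathcal M_s(\bar x)=\mathcal M(\bar x,0)$, and (b) gives $\mathcal M_{sw}(\bar x)=\mathcal M(\bar x,0)$.

As in [3], *ACQ* holds at $\bar x$ if $\mathcal T_{\mathcal F}(\bar x)=\mathcal L_{\mathcal F}(\bar x)$ and $\mathcal M(\bar x,0)$ is weak\* closed. *GCQ* holds if $\mathcal T^w_{\mathcal F}(\bar x)^\circ=\mathcal M(\bar x,0)$. ACQ implies GCQ, and a local minimizer satisfying GCQ is a KKT point.

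We need two standard tools; see [10, Lem. 2.1 and 2.2] and, for the second, [6, 13].

- *Ekeland's principle.* Let $\Phi$ be continuous and bounded below on a complete metric space. For each point $e$ and each $\eta>0$, there is a point $\hat e$ with $\Phi(\hat e)\le\Phi(e)$ which minimizes $\Phi+\eta\operatorname{dist}(\cdot,\hat e)$.
- *The fuzzy sum rule.* Let $S$ be a closed subset of a reflexive space $E$, and let a convex Lipschitz function $\Psi\colon E\to\mathbb R$ attain its minimum over $S$ at $\hat e$. For each $\eta>0$, there are $e'\in S\cap B_\eta(\hat e)$ and $e''\in E$ with $0\in\widehat{\mathcal N}_S(e')+\partial\Psi(e'')+B_\eta(0)$.

The next lemma is a form of the known subdifferential criterion for monotonicity, cf. [13, Sec. 3.2]. We include its short proof.

**Lemma 2.2.** *Let $X$ be reflexive, $S\subset X$ closed, and $d\in X$. If $\langle v,d\rangle\le0$ for all $u\in S$ and $v\in\widehat{\mathcal N}_S(u)$, then $S+d\subset S$.*

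*Proof.* Fix $u\in S$ and $\varepsilon>0$, and choose $\eta>0$ with $2\eta(1+\|d\|)<\varepsilon$. Equip $\mathbb R\times X$ with the sum norm. Apply Ekeland's principle to

$$
\Phi(s,x):=\|x-u-sd\|-\varepsilon s
$$

on $[0,1]\times S$, starting from $(0,u)$. The resulting point $(\hat s,\hat x)$ satisfies $\Phi(\hat s,\hat x)\le0$.

Suppose that $\hat s<1$. Each subgradient of $\Phi$ has the form $(-\langle w,d\rangle-\varepsilon,w)$. Hence the fuzzy sum rule yields $w\in X^*$ and a Fréchet normal $(\nu,v)$ to $[0,1]\times S$, at a point $(s',x')$ with $s'<1$, such that

$$
|\nu-\langle w,d\rangle-\varepsilon|\le2\eta,\qquad \|v+w\|\le2\eta .
$$

Here $\nu\le0$ and $v\in\widehat{\mathcal N}_S(x')$. It follows that $\langle v,d\rangle\ge\varepsilon-2\eta-2\eta\|d\|>0$, a contradiction.

Thus $\hat s=1$, and $d_S(u+d)\le\|\hat x-u-d\|\le\varepsilon$. Since $\varepsilon$ was arbitrary, $u+d\in S$. ∎

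## 3. Stability and a Mean Value Estimate

Penalty arguments produce points with small constraint violation. The following property lets us pass from such points to feasible ones. It is closely related to the relative lower semicontinuity of Kruger and Mehlitz [10, Def. 3.1], here required only of translates of norms.

**Definition 3.1.** Let $p$ be an equivalent norm on $X$. The constraint system of (P) is *$p$-stable* at $\bar x\in\mathcal F$ if there is $\rho>0$ such that

$$
\inf_{x\in\mathcal F}p(x-y)\le\limsup_{k\to\infty}p(x^k-y)
$$

for all $y\in X$ and all $\{x^k\}\subset C\cap B_\rho(\bar x)$ with $\varphi(x^k)\to0$. It is *stable* at $\bar x$ if it is $p$-stable there for every equivalent norm $p$.

**Proposition 3.2.** *Let $\bar x\in\mathcal F$, $\rho>0$, and $D:=C\cap B_\rho(\bar x)$.*

- (a) *If (W) holds and $D$ is weakly compact, then the system is stable at $\bar x$. In particular, (W) implies stability in reflexive spaces.*
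- (b) *If $d_{\mathcal F}(x^k)\to0$ whenever $\{x^k\}\subset D$ and $\varphi(x^k)\to0$, then the system is stable at $\bar x$.*
- (c) *If $X$ is a dual space, $C$ is weak\* closed, and $\varphi$ is weak\* lower semicontinuous on $D$, then the system is $\|\cdot\|$-stable at $\bar x$.*

*Proof.* Let $\{x^k\}\subset D$ with $\varphi(x^k)\to0$. In (a), a subsequence converges weakly to a point of $\mathcal F$, and each $p(\cdot-y)$ is weakly lower semicontinuous. Statement (b) follows from the triangle inequality. In (c), the sequence has a weak\* cluster point in $D$. This point is feasible, and $\|\cdot-y\|$ is weak\* lower semicontinuous. ∎

Condition (b) covers local error bounds of any order. For instance, the constraint $\|x\|^2=1$ in $\ell^2$ satisfies (b) and violates (W). Thus, in reflexive spaces, stability is strictly weaker than (W).

The next lemma is our main tool. Its proof minimizes jointly over a point and a time variable, a device taken from the multidirectional mean value inequality of Clarke and Ledyaev [5]. No smoothness of the norm is needed, which will allow us to adapt the norm to a given functional. We denote the dual norm of $p$ by $p_*$.

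**Lemma 3.3.** *Let $X$ be any Banach space, and let the system be $p$-stable at $\bar x\in\mathcal F$. Let $d\in X$ and $\varepsilon>0$. Suppose that there is a neighborhood $U$ of $\bar x$ with*

$$
\langle v,d\rangle\le\varepsilon\qquad\text{for all }x\in U\text{ and }v\in\mathcal M(x,0)\text{ with }p_*(v)\le2. \tag{3.1}
$$

*Then there is $\delta>0$ such that, for all $z\in\mathcal F\cap B_\delta(\bar x)$ and $t\in(0,\delta]$, some $x\in\mathcal F$ satisfies $p(x-z-td)\le3\varepsilon t$.*

*Proof.* Take $\rho$ from Definition 3.1. Choose $\delta>0$ so small that $z\in B_\delta(\bar x)$ and $p(x-z)\le\delta(p(d)+2\varepsilon)$ imply $x\in U\cap B_\rho(\bar x)$. Fix $z$ and $t$ as in the statement, and fix $\eta\in(0,1]$ with $\eta(1+p(d))<\varepsilon$.

For $k\in\mathbb N$, consider

$$
\Phi_k(s,x):=p(x-z-sd)+k\varphi(x)-2\varepsilon s,\qquad (s,x)\in[0,t]\times C.
$$

This function is continuous and bounded below, and $\Phi_k(0,z)=0$. By Ekeland's principle, there is a point $(s^k,x^k)$ with $\Phi_k(s^k,x^k)\le0$ which minimizes

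$$
\Phi_k(s,x)+\eta|s-s^k|+\eta\,p(x-x^k) \tag{3.2}
$$

over $[0,t]\times C$. In particular,

$$
p(x^k-z-s^kd)+k\varphi(x^k)\le2\varepsilon t, \tag{3.3}
$$

so $x^k\in U\cap B_\rho(\bar x)$.

We claim that $s^k=t$. Suppose that $s^k<t$. Replacing $G(x)$ by $G(x^k)+G'(x^k)(x-x^k)$ changes (3.2) by $o(\|x-x^k\|)$ and makes it convex and continuous. The new function has nonnegative derivatives at $(s^k,x^k)$ in all feasible directions. Hence $(s^k,x^k)$ minimizes it over $[0,t]\times C$.

The convex sum and chain rules now give

$$
w+kG'(x^k)^*\xi+b+\mu=0,\qquad -\langle w,d\rangle-2\varepsilon+\sigma+\nu=0,
$$

where $p_*(w)\le1$, $\xi\in\partial d_K(G(x^k))$, $p_*(b)\le\eta$, $\mu\in\mathcal N_C(x^k)$, $|\sigma|\le\eta$, and $\nu\in\mathcal N_{[0,t]}(s^k)\subset(-\infty,0]$. For $y\in K$, we have $\langle\xi,y-G(x^k)\rangle\le-\varphi(x^k)\le0$. Therefore,

$$
v:=kG'(x^k)^*\xi+\mu=-w-b
$$

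belongs to $\mathcal M(x^k,0)$ and satisfies $p_*(v)\le2$. On the other hand,

$$
\langle v,d\rangle=2\varepsilon-\sigma-\nu-\langle b,d\rangle\ge2\varepsilon-\eta(1+p(d))>\varepsilon .
$$

This contradicts (3.1), and the claim follows.

By (3.3), we obtain $\varphi(x^k)\to0$ and $p(x^k-z-td)\le2\varepsilon t$. It remains to apply $p$-stability with $y:=z+td$. ∎

## 4. Relations to Abadie's Constraint Qualification

### 4.1. Strong AKKT Regularity

Strong AKKT regularity constrains only norm convergent sequences of functionals, whereas (3.1) involves a whole dual ball. We therefore use norms whose dual balls are thin neighborhoods of a line segment. Such a norm controls the error in Lemma 3.3 against just one functional. This suffices to test the Fréchet normals of the closed weak tangent cone, and Lemma 2.2 then gives a conclusion in norm.

The argument works along any prescribed base points and step sizes, and we state it in that form.

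**Theorem 4.1.** *Let $X$ be reflexive, and let the system be stable at $\bar x\in\mathcal F$, which is the case under (W). Fix sequences $\{z^k\}\subset\mathcal F$ with $z^k\to\bar x$ and $t^k\searrow0$. Let $W$ be the set of all weak subsequential limits of sequences $(x^k-z^k)/t^k$ with $x^k\in\mathcal F$. Then*

$$
\operatorname{cl}W+\mathcal M_s(\bar x)^\circ\subset\operatorname{cl}W. \tag{4.1}
$$

*If $\bar x$ is s-AKKT regular, then $\mathcal L_{\mathcal F}(\bar x)\subset\operatorname{cl}W$, and*

$$
\operatorname{cl}\mathcal T^w_{\mathcal F}(\bar x)=\mathcal L_{\mathcal F}(\bar x),\qquad \mathcal M(\bar x,0)=\mathcal L_{\mathcal F}(\bar x)^\circ. \tag{4.2}
$$

*Proof.* Put $S:=\operatorname{cl}W$. Fix $d\in\mathcal M_s(\bar x)^\circ$, $u\in S$, $v\in\widehat{\mathcal N}_S(u)$, and $\varepsilon>0$. We show that $\langle v,d\rangle\le4\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 2.2 then proves (4.1).

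*Step 1: choice of the norm.* For $\gamma>0$, the formula

$$
p_\gamma(x):=|\langle v,x\rangle|+\gamma\|x\|
$$

defines an equivalent norm with dual unit ball $\partial p_\gamma(0)=[-1,1]v+B_\gamma(0)$. We claim that (3.1) holds with $p=p_\gamma$ for some $\gamma$ and some $U$.

Otherwise, the choices $\gamma=1/n$ and $U=B_{1/n}(\bar x)$ give points $x^n\to\bar x$ and functionals

$$
v^n\in\mathcal M(x^n,0)\cap\big([-2,2]v+B_{2/n}(0)\big),\qquad\langle v^n,d\rangle>\varepsilon .
$$

A subsequence of $\{v^n\}$ converges in norm. Its limit $\tilde v$ lies in $\mathcal M_s(\bar x)$ and satisfies $\langle\tilde v,d\rangle\ge\varepsilon$, contrary to the choice of $d$. This proves the claim. Fix such a $\gamma$ and write $p:=p_\gamma$.

*Step 2: for every $\tau>0$, there is $u_\tau\in W$ with*

$$
p(u_\tau-u-\tau d)\le4\varepsilon\tau. \tag{4.3}
$$

Choose $\tilde u\in W$ with $p(\tilde u-u)\le\varepsilon\tau$. There are $y^k\in\mathcal F$ with $(y^k-z^k)/t^k\rightharpoonup\tilde u$ along an infinite set of indices, to which we restrict ourselves. These quotients are bounded, so $y^k\to\bar x$.

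For large $k$, Lemma 3.3 applies with base point $y^k$ and step size $\tau t^k$. It gives $x^k\in\mathcal F$ such that

$$
e^k:=\frac{x^k-y^k}{t^k}-\tau d\qquad\text{satisfies}\qquad p(e^k)\le3\varepsilon\tau .
$$

By reflexivity, $e^k\rightharpoonup e$ along a further subsequence, and $p(e)\le3\varepsilon\tau$. Along this subsequence, $(x^k-z^k)/t^k$ converges weakly to $u_\tau:=\tilde u+\tau d+e$. Thus $u_\tau\in W$, and (4.3) holds.

*Step 3: testing the normal.* By (4.3) and the definition of $p$,

$$
\|u_\tau-u\|\le\tau\big(\|d\|+4\varepsilon/\gamma\big),\qquad\langle v,u_\tau-u\rangle\ge\tau\big(\langle v,d\rangle-4\varepsilon\big).
$$

The number $\gamma$ does not depend on $\tau$. Since $v\in\widehat{\mathcal N}_S(u)$, the first inequality gives $\langle v,u_\tau-u\rangle\le o(\tau)$ as $\tau\searrow0$. The second one then yields $\langle v,d\rangle\le4\varepsilon$. This proves (4.1).

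Now let $\bar x$ be s-AKKT regular. Then $\mathcal M_s(\bar x)^\circ=\mathcal L_{\mathcal F}(\bar x)$. Since $0\in W$, (4.1) gives $\mathcal L_{\mathcal F}(\bar x)\subset\operatorname{cl}W$. For $z^k=\bar x$ we have $W\subset\mathcal T^w_{\mathcal F}(\bar x)$, so (2.1) yields the first equality in (4.2). Finally, the convex cone $\mathcal M(\bar x,0)$ is norm closed, hence weak\* closed by reflexivity. This gives the second equality. ∎

**Corollary 4.2.** *Let $X$ be reflexive, and let the system be stable at an s-AKKT regular point $\bar x$. Then GCQ holds at $\bar x$. Moreover, ACQ holds at $\bar x$ if and only if $\mathcal T_{\mathcal F}(\bar x)=\mathcal T^w_{\mathcal F}(\bar x)$.*

*Proof.* For GCQ, take polars in the first equality of (4.2). The second assertion follows from (4.2), (2.1), and the closedness of $\mathcal T_{\mathcal F}(\bar x)$. ∎

### 4.2. Strong-Weak AKKT Regularity

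The proof of [3, Thm. 5.9] uses a smooth renorming and the polarity between limiting normals and Clarke tangents. Relations of the latter kind go back to Treiman [16] and to Borwein and Strójwas [4]. Lemma 3.3 gives a direct route which needs neither tool.

Recall that $X$ is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. All separable spaces and all reflexive spaces are WCG. By a theorem of Amir and Lindenstrauss [1], see also [7], the dual ball of a WCG space, with its weak\* topology, is homeomorphic to a weakly compact subset of a Banach space. It is therefore sequentially compact, and its sequentially closed subsets are closed.

**Theorem 4.3.** *Let the unit ball of $X^*$ be weak\* sequentially compact, and let the system be $p$-stable at $\bar x\in\mathcal F$ for at least one equivalent norm $p$. Then $\mathcal M_{sw}(\bar x)^\circ\subset\mathcal T^{\rm C}_{\mathcal F}(\bar x)$. If $\bar x$ is sw-AKKT regular, then the four cones in (2.1) coincide. If, in addition, $X$ is WCG, then ACQ holds at $\bar x$.*

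*Proof.* Let $d\in\mathcal M_{sw}(\bar x)^\circ$ and $\varepsilon>0$. Suppose that (3.1) fails for every $U$. Then there are $x^k\to\bar x$ and a bounded sequence $v^k\in\mathcal M(x^k,0)$ with $\langle v^k,d\rangle>\varepsilon$. A subsequence converges weak\* to some $v\in\mathcal M_{sw}(\bar x)$ with $\langle v,d\rangle\ge\varepsilon$, which is impossible. Thus Lemma 3.3 applies for every $\varepsilon>0$, and $d\in\mathcal T^{\rm C}_{\mathcal F}(\bar x)$.

If $\bar x$ is sw-AKKT regular, then $\mathcal M_{sw}(\bar x)^\circ=\mathcal L_{\mathcal F}(\bar x)$. Hence all inclusions in (2.1) are equalities.

In this case, the convex set $\mathcal M(\bar x,0)$ is also weak\* sequentially closed. If $X$ is WCG, its intersection with each closed ball is therefore weak\* closed. By the Krein–Šmulian theorem, $\mathcal M(\bar x,0)$ is weak\* closed. ∎

By Proposition 3.2(a), this theorem contains [3, Thm. 5.9 and Cor. 5.10] and removes separability from them. It also covers the following nonreflexive situations:

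- $X=L^1(0,1)$, with (W) and pointwise bounds $C=\{u\mid u_a\le u\le u_b\}$, where $u_a,u_b\in X$;
- $X=C[0,1]$, with a local error bound of any order;
- $X=\ell^1$, with $C$ weak\* closed and $\varphi$ weak\* lower semicontinuous.

## 5. Sharpness of the Results

All systems in this section have the same form. We take $\bar x=0$, a closed convex cone $C$, $Y=\mathbb R$, $K=(-\infty,0]$, and

$$
G(x):=\sum_n c_n\,(g_n(x))_+^2 .
$$

The index set is countable, and the weights $c_n>0$ are summable. The $g_n$ are $C^1$ functions with $g_n(0)\le0$, and both $g_n$ and $g_n'$ are bounded on bounded sets, uniformly in $n$.

The series and its derivative converge uniformly on bounded sets. Thus $G$ is of class $C^1$ with $G(0)=0$ and $G'(0)=0$, and

$$
\mathcal F=\{x\in C\mid g_n(x)\le0\ \ \forall n\},\qquad\mathcal L_{\mathcal F}(0)=C,\qquad\mathcal M(0,0)=C^\circ .
$$

The multiplier $\lambda$ in the definition of $\mathcal M(x,r)$ is nonnegative, and $\mathcal N_C(x)\subset C^\circ$. Hence each $v\in\mathcal M(x,r)$ can be written as

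$$
v=\sum_n\alpha_ng_n'(x)+\mu,\qquad\alpha_n=2\lambda c_n(g_n(x))_+,\quad\lambda\ge0,\quad\mu\in C^\circ. \tag{5.1}
$$

If all $g_n$ are weakly sequentially continuous, then so is $G$, and (W) holds.

We also fix a smooth function $\theta\colon\mathbb R\to[0,1]$ which equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$. Put

$$
\psi_j(t):=2^{-j}\theta(2^jt)\quad(j\ge1),\qquad\Theta:=\max|\theta'|,\qquad I(t):=\{j\ge1\mid 1/2<2^jt<4\}.
$$

Then $|\psi_j'|\le\Theta$, and $\psi_j'(t)=0$ for $j\notin I(t)$. The set $I(t)$ has at most three elements, and these tend to infinity as $t\to0$. For each $t\in(0,1]$, some $j\in I(t)$ satisfies $2^jt\in[1,2]$ and hence $\psi_j(t)\ge t/2$.

### 5.1. Reflexive Spaces

We first answer the question from [3].

**Theorem 5.1.** *On every infinite-dimensional reflexive space $X$, there is a system with one scalar inequality which satisfies (W) and has the following properties:*

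- (a) *the point $0$ is s-AKKT regular;*
- (b) *$\mathcal T_{\mathcal F}(0)=\{0\}$;*
- (c) *$\mathcal T^w_{\mathcal F}(0)$ is meagre in $\mathcal L_{\mathcal F}(0)$; in particular, the two cones differ.*

*Proof.* By Mazur's theorem, $X$ contains a normalized basic sequence, see [7]. Let $Z$ be its closed span. Relabel the sequence as $\{e_{ij}\}_{i\ge1,\,j\ge0}$, and extend its coordinate functionals to elements $e_{ij}^*\in X^*$ with a common bound $\|e_{ij}^*\|\le\beta$. Write $x_{ij}:=\langle e_{ij}^*,x\rangle$.

The coordinates of each $x\in Z$ form a null sequence. The basic sequence itself is weakly null, because $X$ is reflexive and every weak cluster point is an element of $Z$ with zero coordinates.

Define

$$
C:=\{x\in Z\mid x_{ij}\ge0\ \ \forall i,j\},\qquad a:=\sum_{i\ge1,\,j\ge0}2^{4-i-j}e_{ij}^*,
$$

and, for $i,j\ge1$,

$$
g_{ij}(x):=2^{-i}\psi_j(\langle a,x\rangle)-x_{i0}-4^{-i}x_{ij}.
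$$

These functions are weakly continuous, so (W) holds. On $C\setminus\{0\}$, we have $\langle a,x\rangle>0$ and $\langle a,x\rangle\ge8x_{1,0}$.

(a) Let $x^k\to0$, $v^k\in\mathcal M(x^k,r^k)$, and $v^k\to v$. Put $I_k:=I(\langle a,x^k\rangle)$. By (5.1), $v^k=\tau^ka+w^k$, where

$$
w^k=\mu^k-\sum_{i,j\ge1}\alpha_{ij}^k\big(e_{i0}^*+4^{-i}e_{ij}^*\big)\in C^\circ,\qquad|\tau^k|\le\Theta\sum_{i\ge1}2^{-i}\sum_{j\in I_k}\alpha_{ij}^k .
$$

It suffices to prove $\tau^k\to0$, since then $v\in C^\circ=\mathcal M(0,0)$.

Suppose that this fails. Along a subsequence, $\tau^k$ has constant sign and $1/|\tau^k|$ converges. Then $\tilde w^k:=w^k/|\tau^k|$ converges in norm. Testing $w^k$ with $e_{i0}\in C$ and with $e_{ij}\in C$ gives

$$
\alpha_{ij}^k/|\tau^k|\le\min\big(\|\tilde w^k\|,\ 4^i|\langle\tilde w^k,e_{ij}\rangle|\big).
$$

Consequently,

$$
1\le\Theta\sum_{i\ge1}2^{-i}\sum_{j\in I_k}\min\big(\|\tilde w^k\|,\ 4^i|\langle\tilde w^k,e_{ij}\rangle|\big).
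$$

The inner sums are bounded by $3\sup_k\|\tilde w^k\|$. For fixed $i$ they tend to zero, because $\tilde w^k$ converges in norm and $e_{ij}\rightharpoonup0$ as $j\to\infty$. By dominated convergence, the right-hand side tends to zero, a contradiction.

(b) Let $x\in\mathcal F$ with $0<\langle a,x\rangle\le1$. Choose $j\in I(\langle a,x\rangle)$ with $\psi_j(\langle a,x\rangle)\ge\langle a,x\rangle/2$. Then

$$
2^{-i-1}\langle a,x\rangle\le x_{i0}+4^{-i}x_{ij}\qquad\text{for all }i\ge1. \tag{5.2}
$$

Taking $i=1$ and using $x_{1,0}\le\langle a,x\rangle/8$, we obtain

$$
\langle a,x\rangle\le2x_{1j}. \tag{5.3}
$$

Now suppose that $u^k:=x^k/t^k\to d\ne0$ with $x^k\in\mathcal F$ and $t^k\searrow0$. Then $d\in C$ and $\langle a,d\rangle>0$. For large $k$, (5.3) holds for $x^k$ with indices $j_k\to\infty$. Hence

$$
\langle a,u^k\rangle\le2d_{1j_k}+2\beta\|u^k-d\|\to0,
$$

which contradicts $\langle a,d\rangle>0$.

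(c) Suppose only that $u^k\rightharpoonup d\ne0$, and choose an integer $m\ge\beta\sup_k\|u^k\|$. Again, (5.2) holds for $x^k$ when $k$ is large. Dividing by $t^k$ and passing to the limit shows that $d$ belongs to the closed set

$$
A_m:=\{u\in C\mid 2^{-i-1}\langle a,u\rangle\le u_{i0}+4^{-i}m\ \ \forall i\ge1\}.
$$

Thus $\mathcal T^w_{\mathcal F}(0)\subset\bigcup_mA_m$. A nonzero element of $A_m$ has $u_{i0}>0$ for all large $i$, so it is not finitely supported. The nonzero finitely supported vectors of $C$ are dense in $C$. Hence each $A_m$ is nowhere dense in $C=\mathcal L_{\mathcal F}(0)$. By Baire's theorem, $\mathcal T^w_{\mathcal F}(0)\ne\mathcal L_{\mathcal F}(0)$. ∎

### 5.2. Nonreflexive Spaces

In [3, Ex. 3.6], a minimizer in $\ell^1$ fails to be a strong AKKT point. That point is not AKKT regular, since $\mathcal M(\bar x,0)$ is not closed there. The example therefore leaves open whether AKKT regularity is a constraint qualification without reflexivity. We now treat every nonreflexive space.

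Let $X$ be nonreflexive. By a classical construction of James [9], there are bounded sequences $\{b_n\}_{n\ge0}\subset X$ and $\{h_n\}_{n\ge0}\subset X^*$ with

$$
h_n(b_m)=1\quad\text{for }n\le m,\qquad h_n(b_m)=0\quad\text{for }n>m .
$$

To recall the argument, fix $x^{**}\in X^{**}$ with $\operatorname{dist}(x^{**},X)>1$. Given $b_0,\dots,b_{n-1}$, the Hahn–Banach theorem yields $h_n$ of norm at most $1$ which vanishes on these vectors and satisfies $x^{**}(h_n)=1$. Helly's lemma then yields $b_n$ with $\|b_n\|\le\|x^{**}\|+1$ and $h_i(b_n)=1$ for $i\le n$.

Let $Z$ be the closed span of $\{b_n\}$, and put

$$
C:=\{x\in Z\mid h_n(x)\ge0\ \ \forall n\ge1\},\qquad\kappa:=\sup_{m,n}\|b_m-b_n\|.
$$

Then $\pm b_0\in C$, and $b_m-b_n\in C$ for $m\ge n$. Moreover, $h_n(x)\to0$ for each $x\in Z$. The next two examples use that nonnegative combinations of the $h_n$ behave as in $\ell^1$. Ostrovskii [15] uses the same feature in his study of weak\* derived sets.

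**Example 5.2.** *A convex program satisfying (W) can have a w-AKKT regular minimizer which is not a KKT point.*

Let $g_n(x):=h_0(x)^2-h_n(x)$ for $n\ge1$. Then $G$ is convex and (W) holds. Since $h_n(x)\to0$ on $Z$,

$$
\mathcal F=\{x\in C\mid h_0(x)=0\}.
$$

By (5.1), each $v\in\mathcal M(x,r)$ has the form

$$
v=2h_0(x)\Big(\sum_n\alpha_n\Big)h_0+w,\qquad w:=\mu-\sum_n\alpha_nh_n\in C^\circ .
$$

Testing with $b_m-b_0$ gives $\sum_{n\le m}\alpha_n\le\kappa\|v\|$ for every $m$. Hence

$$
\|v-w\|\le2\kappa\,|h_0(x)|\,\|h_0\|\,\|v\|.
$$

If $x^k\rightharpoonup0$ and $v^k\rightharpoonup^*v$, then $h_0(x^k)\to0$ and $\{v^k\}$ is bounded. It follows that $w^k\rightharpoonup^*v$, so $v\in C^\circ$. Thus $0$ is w-AKKT regular.

The point $0$ minimizes $f:=h_0$ over $\mathcal F$. However, $-h_0\notin C^\circ$ because $-b_0\in C$, so $0$ is not a KKT point. Note also that $b_0\in\mathcal L_{\mathcal F}(0)\setminus\operatorname{cl}\mathcal T^w_{\mathcal F}(0)$. ◊

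**Example 5.3.** *Even for stable systems, s-AKKT regularity does not imply (1.1).*

For $n\ge1$, put $y_n:=b_n-b_{n-1}\in C$. Then $h_m(y_n)=\delta_{mn}$ for all $m\ge0$. Relabel the pairs $(y_n,h_n)$, $n\ge1$, as $(y_{ij},h_{ij})$ with $i\ge1$ and $j\ge0$. Define

$$
g_{ij}(x):=\psi_j(h_0(x))-h_{i0}(x)-\tfrac1i h_{ij}(x),\qquad1\le i\le j .
$$

For $x\in C$, we have $(g_{ij}(x))_+\le2^{-j}$. Since $\sum_{i\le j}i2^{-j}<\infty$, the point

$$
x+\sum_{i\le j}i\,(g_{ij}(x))_+\,y_{ij}
$$

is well defined, and it is feasible. If $x^k\in C$ and $G(x^k)\to0$, then $d_{\mathcal F}(x^k)\to0$ by dominated convergence. The system is therefore stable by Proposition 3.2(b).

To verify s-AKKT regularity, let $x^k\to0$, $v^k\in\mathcal M(x^k,r^k)$, and $v^k\to v$. By (5.1), $v^k=\tau^kh_0+w^k$ with

$$
\tau^k=\sum_{i\le j}\alpha^k_{ij}\psi_j'(h_0(x^k)),\qquad w^k=\mu^k-\sum_{i\le j}\alpha^k_{ij}\big(h_{i0}+\tfrac1ih_{ij}\big)\in C^\circ .
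$$

Since $\tau^k=\langle v^k,b_0\rangle$ converges, $w^k$ converges in norm to some $w\in C^\circ$. All numbers $\langle w^k,y_n\rangle$ and $\langle w,y_n\rangle$ are nonpositive. Telescoping thus gives $\sum_n|\langle w,y_n\rangle|\le\kappa\|w\|$ and

$$
\sum_{n>N}|\langle w^k,y_n\rangle|\le\sum_{n>N}|\langle w,y_n\rangle|+\kappa\|w^k-w\|\qquad\text{for all }N.
$$

In addition, $\sum_j\alpha^k_{ij}\le|\langle w^k,y_{i0}\rangle|$ and $\alpha^k_{ij}\le i|\langle w^k,y_{ij}\rangle|$. Given $N$, choose $m$ such that $y_{i0}$ has original index greater than $N$ whenever $i>m$. Then

$$
\frac{|\tau^k|}{\Theta}\le\sum_{i\le m}\ \sum_{j\in I(h_0(x^k))}i|\langle w^k,y_{ij}\rangle|+\sum_{n>N}|\langle w,y_n\rangle|+\kappa\|w^k-w\|.
$$

The first term tends to zero as $k\to\infty$, because $w^k\to w$ and $\langle w,y_n\rangle\to0$. Letting first $k\to\infty$ and then $N\to\infty$, we find $\tau^k\to0$. Hence $v=w\in C^\circ$, as required.

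Finally, suppose that $x^k/t^k\rightharpoonup d$ with $x^k\in\mathcal F$, $t^k\searrow0$, and $h_0(d)>0$. For large $k$, choose $j_k\to\infty$ with $\psi_{j_k}(h_0(x^k))\ge h_0(x^k)/2$. Divide the inequality $g_{ij_k}(x^k)\le0$ by $t^k$ and let $k\to\infty$. This gives

$$
h_0(d)/2\le h_{i0}(d)+R/i\qquad\text{for all }i,
$$

with a constant $R$ independent of $i$. The right-hand side tends to zero as $i\to\infty$, a contradiction. Thus $h_0\le0$ on $\mathcal T^w_{\mathcal F}(0)$, and $b_0\in\mathcal L_{\mathcal F}(0)\setminus\operatorname{cl}\mathcal T^w_{\mathcal F}(0)$. ◊

Some restriction on the space is also needed in Theorem 4.3.

**Example 5.4.** Let $X=C=\ell^\infty$ and $g_n(x):=x_n-1/n$ for $n\ge1$. Then $G$ is weak\* continuous on bounded sets, so the system is $\|\cdot\|$-stable by Proposition 3.2(c).

Let $x^k\rightharpoonup0$, $v^k\in\mathcal M(x^k,r^k)$, and $v^k\rightharpoonup^*v$. By (5.1), $v^k\in\ell^1$, and each fixed coordinate of $v^k$ vanishes for large $k$. The sequence $\{v^k\}$ is weakly Cauchy in $\ell^1$, and this space is weakly sequentially complete. Hence $v\in\ell^1$, and therefore $v=0$. Thus $0$ is w-AKKT regular.

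On the other hand, every $d\in\mathcal T_{\mathcal F}(0)$ satisfies $\limsup_nd_n\le0$, whereas $\mathcal L_{\mathcal F}(0)=\ell^\infty$. ◊

### 5.3. Unstable Systems

Stability cannot be omitted from Theorems 4.1 and 4.3, even in a Hilbert space and even when $\mathcal F$ is convex. The use of tail norms below is modeled on Yorke's counterexample to Peano's existence theorem in $\ell^2$ [17].

**Example 5.5.** Let $X=\mathbb R\times\ell^2$ and $C=\mathbb R\times\ell^2_+$, where $\ell^2_+$ is the cone of nonnegative sequences. Let $e_n$ be the unit vectors and $Q_n$ the projection onto the coordinates with index at least $n$. Take $c_n:=2^{-n}$ and

$$
g_n(t,y):=t^4-t^2y_n-\|Q_ny\|^2,\qquad n\ge1 .
$$

Since $g_n(t,y)\to t^4$, we have $\mathcal F=\{0\}\times\ell^2_+$. Moreover, $\mathcal M(0,0)=\{0\}\times(-\ell^2_+)$. Hence $0$ minimizes $f(t,y):=t$ over $\mathcal F$ but is not a KKT point.

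Nevertheless, $0$ is w-AKKT regular. This follows at once from the estimate

$$
(\tau,w)\in\mathcal M((t,y),r)\qquad\Longrightarrow\qquad w\le0\quad\text{and}\quad|\tau|\le40\,|t|\,\|w\|, \tag{5.4}
$$

which we now prove. For $t=0$, all $\alpha_n$ in (5.1) vanish and (5.4) is clear. Let $s:=t^2>0$. By (5.1),

$$
\tau=2t\sum_n\alpha_n(2s-y_n),\qquad-w\ge q:=\sum_n\alpha_n(se_n+2Q_ny)\ge0 .
$$

Let $n_0$ be the first index with $\|Q_ny\|\le s$, and $n_1\ge n_0$ the first with $\|Q_ny\|\le s/2$. Then $\alpha_n=0$ for $n<n_0$, and $0\le y_n\le s$ for $n\ge n_0$. In particular, $|\tau|\le4|t|\,s\sum_n\alpha_n$.

For the indices between $n_0$ and $n_1$, we use

$$
s\|q\|\ge\langle q,Q_{n_0}y\rangle\ge2\sum_{n\ge n_0}\alpha_n\|Q_ny\|^2\ge\frac{s^2}{2}\sum_{n_0\le n<n_1}\alpha_n .
$$

For $n\ge n_1$, we have $s^2/4\le g_n(t,y)\le s^2$. Since $c_n=2^{-n}$, this gives

$$
s\sum_{n\ge n_1}\alpha_n\le8s\,\alpha_{n_1}\le8\|q\|.
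$$

Altogether, $s\sum_n\alpha_n\le10\|q\|\le10\|w\|$, and (5.4) follows. ◊

### 5.4. Characterization of the Underlying Spaces

In the next theorem, each implication is understood to hold for all constraint systems on $X$ and all their feasible points.

**Theorem 5.6.** *Let $X$ be a Banach space.*

(a) *The following are equivalent:*

1. *$X$ is reflexive;*
2. *stability and s-AKKT regularity imply (1.1);*
3. *(W) and s-AKKT regularity imply GCQ;*
4. *(W) and sw-AKKT regularity imply ACQ;*
5. *under (W), every w-AKKT regular minimizer of a continuous linear functional is a KKT point.*

(b) *The following are equivalent:*

1. *$X$ is finite dimensional;*
2. *(W) and s-AKKT regularity imply ACQ;*
3. *(W) and s-AKKT regularity imply $\mathcal T^w_{\mathcal F}(\bar x)=\mathcal L_{\mathcal F}(\bar x)$.*

*Proof.* (a) By Proposition 3.2(a) and the results of Section 4, statement 1 implies 2, 3, and 4. Each of 3 and 4 implies 5. If $X$ is not reflexive, then Example 5.2 refutes 5 and Example 5.3 refutes 2.

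(b) In finite dimensions, s- and sw-AKKT regularity coincide, so 1 implies 2 by Theorem 4.3. By (2.1), statement 2 implies 3. Let $X$ be infinite dimensional. Then 3 fails by Theorem 5.1 if $X$ is reflexive, and by Example 5.2 otherwise. ∎

## 6. Application to Composite Objective Functions

GCQ is sufficient for a single smooth objective function. It is known to be insufficient for several objectives, see [8]. For example, let $C=\mathbb R^2_+$, $G(x)=x_1x_2$, and $K=\{0\}$. Then GCQ holds at $0$, and $0$ minimizes $f(x)=\max(-x_1,-x_2)$ over $\mathcal F$. Yet $-\partial f(0)$ does not meet $\mathcal M(0,0)=-\mathbb R^2_+$. Theorem 4.1 excludes this behavior at s-AKKT regular points.

**Corollary 6.1.** *Let $X$ be reflexive, and let the system be stable at an s-AKKT regular point $\bar x$. Let $E$ be a Banach space, $J\colon E\to\mathbb R$ convex and continuous, and $H\colon X\to E$ Fréchet differentiable at $\bar x$ with compact derivative. If $\bar x$ is a local minimizer of $J\circ H$ over $\mathcal F$, then there are $\zeta\in\partial J(H(\bar x))$ and $\lambda\in\mathcal N_K(G(\bar x))$ with*

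$$
-H'(\bar x)^*\zeta-G'(\bar x)^*\lambda\in\mathcal N_C(\bar x).
$$

*Proof.* Let $(x^k-\bar x)/t^k\rightharpoonup d$ with $x^k\in\mathcal F$ and $t^k\searrow0$. By compactness, $(H(x^k)-H(\bar x))/t^k\to H'(\bar x)d$ in norm. Since $J$ is locally Lipschitz, local minimality gives $J'(H(\bar x);H'(\bar x)d)\ge0$. By convexity,

$$
J\big(H(\bar x)+H'(\bar x)d\big)\ge J(H(\bar x))\qquad\text{for all }d\in\mathcal T^w_{\mathcal F}(\bar x).
$$

By (4.2) and continuity, this inequality extends to all $d\in\mathcal L_{\mathcal F}(\bar x)$. The convex sum and chain rules yield $0\in H'(\bar x)^*\partial J(H(\bar x))+\mathcal L_{\mathcal F}(\bar x)^\circ$. The last cone equals $\mathcal M(\bar x,0)$, again by (4.2). ∎

Compactness is automatic for $E=\mathbb R^m$. With $J=\max$, the corollary covers finite minimax problems. With $H_i=f_i-f_i(\bar x)$, it gives KKT conditions at local weak Pareto points of smooth functions $f_1,\dots,f_m$.

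Compactness cannot be dropped. For the system of Theorem 5.1, let $H$ be the identity and

$$
J(x):=2\sup_{j\ge1}|x_{1j}|-\langle a,x\rangle .
$$

By (5.3), the point $0$ is a local minimizer of $J$ over $\mathcal F$. The multiplier rule would imply $J\ge0$ on $C$, but $J(e_{1,0})=-8$.

## 7. Final Remarks

For stable systems in reflexive spaces, sw-AKKT regularity makes every linearized direction a Clarke tangent. Under s-AKKT regularity, every linearized direction is a norm limit of weak tangents, although the tangent cone may be trivial and the weak tangent cone meagre. The examples show that the latter theorem fails in each nonreflexive space, and that both theorems fail without a stability assumption.

We have not determined the exact class of spaces in which $p$-stability for one norm and sw-AKKT regularity imply ACQ. By Theorem 4.3 and Example 5.4, this class contains all WCG spaces and does not contain $\ell^\infty$.
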